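# On Random Forests with Few Contrastive Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which random forests give every instance only a few subset-minimal contrastive explanations. The setting is binary classification over Boolean, numerical and categorical attributes, with explanations built from the conditions of the forest and its usual domain theory. Suppose that a forest has $m$ trees and $n$ conditions, and that each branch tests at most $d$ attributes. We prove that if no instance has more than $N$ such explanations, then the forest is equivalent to one decision tree with $(2N)^{O(\kappa)}$ leaves, where $\kappa=d^6\log(2m)\log^5(2n)$. If no such explanation involves more than $r$ attributes, then the forest is equivalent to a tree whose branches test $O(\kappa r)$ attributes. No assumption is made on the voting margin. Both bounds are tight up to the factor $\kappa$, which cannot be replaced by $o(d)$. The first bound fails if attribute-based or minimum-size explanations are counted instead.

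## 1 Introduction

A contrastive explanation tells a user which changes to an instance would reverse the decision of a classifier. For tree-based classifiers, Audemard, Lagniez, Marquis and Szczepanski [3] express these changes as sets of Boolean conditions of the classifier, whereas earlier work uses sets of attributes [11]. They show that an instance can have exponentially many subset-minimal explanations given a random forest, and their experiments produce explanations that may be too long to read. A decision tree is better behaved, since each of its leaves accounts for at most one subset-minimal explanation.

A forest therefore has few explanations whenever it happens to be equivalent to a small tree. Can it have few explanations for any other reason? The following example suggests that the answer depends on which explanations are counted.

**Example 1.** A machine has $k$ shafts, with speeds $A_1,\dots,A_k$. A forest $F$ clears the machine when no speed lies in the resonance band $[1,2)$. It consists of $k$ trees of depth two, one per shaft, and $k-1$ trees that always vote 0.

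Suppose that all speeds equal 1.5. The only attribute-based explanation is "change every speed". In the sense of [3] there are $2^k$ subset-minimal explanations, because each shaft can be slowed down or sped up. Only the second count reflects the fact that a tree equivalent to $F$ needs at least $2^k$ leaves.

We show that, for forests of shallow trees, the count of [3] always reflects the size of the smallest equivalent tree. If the forest has polynomially many trees of polylogarithmic depth, the logarithms of these two quantities agree up to a polylogarithmic factor. Thus every such forest that resists compression into a tree has an instance with very many explanations.

Arbitrary classifiers do not behave this way. Under the parity function on $n$ variables, each instance has exactly $n$ subset-minimal explanations, all of size one, while an equivalent tree has $2^n$ leaves.

The paper proceeds as follows. Section 2 fixes the notation. Section 3 bounds the size of an equivalent tree by the number of explanations, and shows that such a tree can be computed with an NP oracle. Section 4 gives the counterpart for the length of explanations. Section 5 shows that the dependence on depth is necessary and that two other ways of counting explanations do not work. Section 6 compares the results with earlier ones. An appendix contains all the proofs.

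## 2 Preliminaries

We write $\lg t=\log_2(2t)$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Forests.** Each of the attributes $A_1,\dots,A_k$ is Boolean, numerical or categorical. The corresponding conditions have the forms $(A_i=1)$, $(A_i\ge v)$ and $(A_i=v)$. A random forest $F=\{T_1,\dots,T_m\}$ returns 1 when more than $m/2$ of its decision trees return 1, and returns 0 otherwise. Its size $|F|$ is its number of nodes. We let $n$ be the number of distinct conditions in $F$. Untested attributes are discarded, so $k\le n$.

The *attribute depth* of a tree is the largest number of distinct attributes tested on one branch. It never exceeds the depth. Throughout, $d$ is the largest attribute depth of a tree of $F$, and
$$\kappa=d^6\,\lg m\,\lg^5 n .$$

**Instances.** As in [3], the conditions are treated as Boolean variables linked by a domain theory $\Sigma$. It contains $(A_i\ge v')\Rightarrow(A_i\ge v)$ for thresholds $v<v'$, and $\neg(A_i=v)\vee\neg(A_i=v')$ for categories $v\ne v'$. An *instance* is an element $x$ of the set $[\Sigma]$ of models of $\Sigma$, and $t_x$ is the set of literals that $x$ satisfies. We assume that $F$ is not constant on $[\Sigma]$.

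A *cell* of $A_i$ is a truth assignment to the conditions on $A_i$ that complies with $\Sigma$. If $V_i$ is the set of these cells, then $[\Sigma]=V_1\times\dots\times V_k$. We write $x_i$ for the cell of $x$ in $V_i$.

A tree over the conditions of $F$ is *equivalent* to $F$ if the two agree on $[\Sigma]$. We denote by $\mathrm{dt}(F)$ the least number of leaves of an equivalent tree, and by $\mathrm{ad}(F)$ the least attribute depth of one.

**Explanations.** The first notion below comes from [3]. The second is that of [11], read over cells. They coincide when all attributes are Boolean and subset-minimality is required.

**Definition 1.** Let $x$ be an instance.

- A *contrastive explanation* for $x$ is a set $t_x\setminus t_y$, where $y$ is an instance with $F(y)\ne F(x)$. It is *subset-minimal* if it properly contains no other, and *minimum-size* if no other has fewer literals.
- An *attribute-based explanation* for $x$ is an inclusion-minimal set $S$ of attributes such that some instance of the other class agrees with $x$ outside $S$.

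**Definition 2.** Taking maxima over all instances:

- $N(F)$ is the largest number of subset-minimal contrastive explanations for one instance;
- $r(F)$ is the largest number of attributes involved in a subset-minimal contrastive explanation;
- $r_A(F)$ is the largest size of an attribute-based explanation.

## 3 From Few Explanations to a Small Tree

We start with the easy direction, which is essentially known from work on explaining decision trees [4, 10].

**Proposition 1.** *For every random forest $F$, we have $N(F)\le \mathrm{dt}(F)$ and $r_A(F)\le r(F)\le \mathrm{ad}(F)$.*

Our main result is a converse of the first inequality.

**Proposition 2.** *Let $F$ be a random forest over $n$ conditions, with $m$ trees of attribute depth at most $d$. Then*
$$\mathrm{dt}(F)\le \big(2N(F)\big)^{O(d^6\lg m\,\lg^5 n)} .$$

Equivalently, some instance has at least $\frac12\,\mathrm{dt}(F)^{\Omega(1/\kappa)}$ subset-minimal contrastive explanations. The number of trees enters the exponent only through its logarithm, whereas simulating the trees one after another gives an exponent linear in $m$.

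In particular, consider a family of forests with $m=n^{O(1)}$ and $d=\lg^{O(1)}n$. Its instances all have quasi-polynomially many subset-minimal explanations if and only if the forests are equivalent to trees of quasi-polynomial size.

The proof has four steps.

1. Consider a region of the instance space and an instance $x$ whose voting margin is at least half of the largest margin there. Then $x$ has a random test on one attribute that rejects each instance of the other class in the region with probability $\Omega(1/d^2)$.
2. Draw about $\lg N(F)$ tests, up to a factor polynomial in $d$ and $\lg n$, from many such instances $x$. Unless the tests often contradict one another, even the best instance of the other class fails a noticeable share of them on average. The number of explanations is used only here.
3. Whether or not the tests often contradict one another, there is a literal whose truth makes measurable progress. Querying such literals gives a tree with few positive answers per branch, hence with few leaves.
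4. An entropy argument shows that few batches of tests are needed before the class is determined or the largest margin is halved. The margin can be halved only $O(\lg m)$ times.

The tree can be found without knowing $N(F)$, by the search procedure of Ehrenfeucht and Haussler [9].

**Proposition 3.** *With an NP oracle, a tree equivalent to $F$ with $(2N(F))^{O(\kappa)}$ leaves can be computed from $F$ in time $|F|^{O(1)}(2N(F))^{O(\kappa)}$.*

## 4 From Short Explanations to Short Branches

A user may care more about the length of explanations than about their number. The same method gives a bound that is linear in this length.

**Proposition 4.** *Let $F$ be a random forest over $n$ conditions, with $m$ trees of attribute depth at most $d$. Then*
$$\mathrm{ad}(F)=O\big(r_A(F)\cdot d^6\lg m\,\lg^5 n\big).$$

Together with Proposition 1, this places $r_A(F)$, $r(F)$ and $\mathrm{ad}(F)$ within a factor $O(\kappa)$ of one another. So moving from the explanations of [11] to those of [3] multiplies the worst-case number of attributes involved by at most $O(\kappa)$.

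There is also a consequence for abductive explanations, that is, subsets of $t_x$ that force the class of $x$ given $\Sigma$. The branch followed by $x$ in an equivalent tree is one. Hence, if all subset-minimal contrastive explanations of all instances involve at most $r$ attributes, every instance has an abductive explanation involving $O(\kappa r)$ attributes.

The proofs of Propositions 2 and 4 use only one property of forests: $F$ is the sign of a sum of functions of at most $d$ attributes each, and the absolute value of this sum lies between 1 and $m+1$. Both propositions therefore hold for boosted trees with integer leaf values, with $m$ replaced by a bound on the absolute score.

## 5 On the Limits of the Bounds

The factor $\kappa$ cannot be removed, and the depth cannot be replaced by the logarithm of the size.

**Proposition 5.** *There are forests over Boolean attributes with the following properties.*

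- *(a) For every power of two $d\ge2$, a forest of depth $d$ with $|F|=2^{\Theta(d)}$, $N(F)\le4^d$ and $r(F)\le d$, but $\mathrm{dt}(F)=2^{\Omega(d^2)}$ and $\mathrm{ad}(F)=\Omega(d^2)$.*
- *(b) For every $t\ge4$, a forest of depth $t-1$ with $|F|=O(t^2)$ and $N(F)\le t^6$, but $\mathrm{dt}(F)\ge2^{t-1}$.*

By (a), $\kappa$ cannot be replaced by $o(d)$ in Propositions 2 and 4. Moreover, $\mathrm{dt}(F)$ is not polynomially bounded in $|F|$ and $N(F)$, even at depth $O(\lg|F|)$. By (b), a small forest of deep trees can have few explanations without being equivalent to a small tree.

Proposition 2 also depends on counting the right explanations.

**Proposition 6.** *There are forests with $O(n)$ trees of depth at most two and $\mathrm{dt}(F)=2^{\Omega(n)}$ for which every instance has at most $n$ attribute-based explanations. The same holds with minimum-size contrastive explanations in place of attribute-based ones.*

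The forest of Example 1 witnesses the first statement.

## 6 Other Related Work

Vidal, Pacheco and Schiffer [17] study the smallest tree equivalent to an ensemble. They prove that finding it is NP-hard, and that the sum of the depths of the trees is a tight worst-case bound on its depth. Propositions 1, 2 and 4 estimate the size and the attribute depth for each individual forest of shallow trees.

For Boolean attributes, $N(F)$ is the *block number* of Kulkarni and Tal [15]. Chakraborty and Gál [5] bound it in terms of sensitivity and derive bounds on DNF size and decision tree size. The work closest to Proposition 2 is that of Chattopadhyay et al. [6], who use the block number to derandomize decision tree size. In the present terms, they compress any forest over Boolean attributes in which two thirds of the trees agree on every instance. They need no depth bound, while we need no margin.

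For monotone Boolean functions, a quasi-polynomial bound follows from [9], because prime implicants and prime implicates are the explanations of the two extreme instances. That argument does not extend to non-monotone forests, for which we know of no earlier bound like Proposition 2.

The work closest to Proposition 4 is that of Kothari et al. [14]. For a Boolean function with a sign representation of degree $d$, they bound decision tree depth by $O(d^2\log n)$ times the rational degree, which is at least $r(F)$. For forests, Proposition 4 replaces the rational degree by $r(F)$ itself, at the price of a larger factor that depends on $m$.

Several ingredients of the proofs are borrowed. The idea of looking where the sign representation is largest comes from [14], and Lemma 2 adapts the Chebyshev argument of Anshu, Ben-David and Kundu [2] to non-Boolean attributes. Lemma 3 iterates the symmetrization of Vapnik and Chervonenkis [16]. In the proof of Proposition 2, Case 1 is a step in the style of Kleitman and Winston [13], and the potential in Case 2 was suggested by a disambiguation argument of Alon et al. [1]. The functions in Proposition 5 come from [12] and [7], and their tree-size lower bounds are known.

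## 7 Conclusion

For polynomially many trees of polylogarithmic depth, having few subset-minimal contrastive explanations everywhere and being equivalent to a small tree are the same property, up to a quasi-polynomial. For such forests, the longest explanation also determines the best attribute depth up to a polylogarithmic factor.

These results are asymptotic and concern the worst instance in $[\Sigma]$. The factor $\kappa$ is too large to give numerical guarantees for the forests used in the experiments of [3]. Its optimal value, which lies between $\Omega(d)$ and $O(d^6\lg m\lg^5n)$, remains open.

## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran, 'A theory of PAC learnability of partial concept classes', in *Proc. of FOCS'21*, (2021).

[2] A. Anshu, S. Ben-David, and S. Kundu, 'On query-to-communication lifting for adversary bounds', arXiv:2012.03415, (2020).

[3] G. Audemard, J.-M. Lagniez, P. Marquis, and N. Szczepanski, 'On contrastive explanations for tree-based classifiers', in *Proc. of ECAI'23*, (2023).

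[4] G. Audemard, J.-M. Lagniez, P. Marquis, and N. Szczepanski, 'Deriving provably correct explanations for decision trees: The impact of domain theories', in *Proc. of IJCAI'24*, pp. 3688–3696, (2024).

[5] S. Chakraborty and A. Gál, 'Nearly tight bounds on the block number of Boolean functions in terms of sensitivity', in *Proc. of MFCS'26*, pp. 61:1–61:17, (2026).

[6] A. Chattopadhyay, Y. Dahiya, N. S. Mande, J. Radhakrishnan, and S. Sanyal, 'Randomized versus deterministic decision tree size', in *Proc. of STOC'23*, (2023).

[7] A. Chattopadhyay, N. S. Mande, and S. Sherif, 'The log-approximate-rank conjecture is false', *J. ACM*, 67(4), (2020).

[8] Y. Dahiya and M. Mahajan, 'On (simple) decision tree rank', arXiv:2209.12877, (2022).

[9] A. Ehrenfeucht and D. Haussler, 'Learning decision trees from random examples', *Information and Computation*, 82(3), (1989).

[10] X. Huang, Y. Izza, A. Ignatiev, and J. Marques-Silva, 'On efficiently explaining graph-based classifiers', in *Proc. of KR'21*, (2021).

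[11] A. Ignatiev, N. Narodytska, N. Asher, and J. Marques-Silva, 'From contrastive to abductive explanations and back again', in *Proc. of AIxIA'20*, (2020).

[12] S. Jukna, A. Razborov, P. Savický, and I. Wegener, 'On P versus NP ∩ co-NP for decision trees and read-once branching programs', *Computational Complexity*, 8(4), (1999).

[13] D. J. Kleitman and K. J. Winston, 'On the number of graphs without 4-cycles', *Discrete Mathematics*, 41(2), (1982).

[14] R. Kothari, M. Kovacs-Deak, D. Wang, and R. Z. Yang, 'Rational degree is polynomially related to degree', arXiv:2601.08727, (2026).

[15] R. Kulkarni and A. Tal, 'On fractional block sensitivity', *Chicago Journal of Theoretical Computer Science*, (2016).

[16] V. N. Vapnik and A. Ya. Chervonenkis, 'On the uniform convergence of relative frequencies of events to their probabilities', *Theory of Probability and Its Applications*, 16(2), (1971).

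[17] T. Vidal, T. Pacheco, and M. Schiffer, 'Born-again tree ensembles', arXiv:2003.11132, (2020).

## Proofs

**Boxes.** Let $G_i$ be the graph on $V_i$ in which two cells are adjacent when they differ on exactly one condition. It is a path or a star. Each condition on $A_i$ labels exactly one edge, and its two literals hold on the two sides of that edge. Altogether there are $n$ edges and $n+k\le2n$ cells.

A *box* is a product $Q=Q_1\times\dots\times Q_k$ of nonempty connected sets $Q_i\subseteq V_i$. Each literal defines a box, and a nonempty intersection of boxes is a box. We use two facts.

- **(H)** Boxes that intersect pairwise have a common point. This is the Helly property of subtrees of a tree, applied to each $G_i$.
- **(B)** The inclusion $t_z\setminus t_{y'}\subseteq t_z\setminus t_y$ holds exactly when each $y'_i$ lies on the path from $z_i$ to $y_i$. In that case, every box containing $z$ and $y$ contains $y'$.

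**Proposition 1.** *$N(F)\le \mathrm{dt}(F)$ and $r_A(F)\le r(F)\le \mathrm{ad}(F)$.*

*Proof.* Fix an equivalent tree and a subset-minimal explanation $c=t_x\setminus t_y$. Let $Q$ be the box of the leaf reached by $y$, and let $g_i$ be the cell of $Q_i$ closest to $x_i$. Then $F(g)=F(y)$, and $t_x\setminus t_g\subseteq c$ by (B). Minimality gives $y=g$. So, given $x$, the leaf determines $c$, and $c$ involves only attributes tested on the branch to that leaf.

Now let $S$ be an attribute-based explanation for $x$, witnessed by $y$. The set $t_x\setminus t_y$ contains a subset-minimal explanation. The attributes it involves form a subset of $S$, which equals $S$ by the minimality of $S$. ∎

The proofs of Propositions 2 and 4 share four lemmas. Throughout, put
$$\eta=\frac1{256d^2},\qquad p(x)=2\sum_{j=1}^mT_j(x)-2\lfloor m/2\rfloor-1 .$$
Then $F(x)=1$ exactly when $p(x)>0$, and $1\le|p(x)|\le m+1$.

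**Representatives.** Let $Q$ be a box, let $Z\subseteq Q$ be nonempty, and let $\mathcal B$ be a family of subsets of $Q$, each of which is a box or empty. We call $(Z,\mathcal B)$ *$N$-reducible in $Q$* if for every $z\in Q$ there is a set $R\subseteq Z$ with $|R|\le N$ and the following property. Each $y\in Z$ has a representative in $R$ that belongs to all members of $\mathcal B$ containing both $z$ and $y$.

**Lemma 1.** *Let $Z\neq\emptyset$ be the set of instances of one class in a box $Q$.*

- *(a) $(Z,\mathcal B)$ is $N(F)$-reducible in $Q$ for every $\mathcal B$.*
- *(b) Suppose that each $Q_i$ is $V_i$ or a single cell, and that each nonempty member of $\mathcal B$ has the form $\{y\in Q:y_i=v\}$. Then $(Z,\mathcal B)$ is $(k+1)^{r_A(F)}$-reducible in $Q$, with representatives that differ from $z$ on at most $r_A(F)$ attributes.*

*Proof.* If $z\in Z$, take $R=\{z\}$. Assume now that $z\notin Z$.

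(a) Let $R$ consist of the $y'\in Z$ for which $t_z\setminus t_{y'}$ is a subset-minimal explanation. For $y\in Z$, the set $t_z\setminus t_y$ contains a subset-minimal explanation $t_z\setminus t_{y'}$. By (B), $y'$ lies in every box containing $z$ and $y$. One such box is $Q$, so $y'\in R$.

(b) Consider the attribute-based explanations $S$ for $z$ such that $Q_i=V_i$ for all $i\in S$. There are at most $(k+1)^{r_A(F)}$ of them. Choose a witness $y^S$ for each. These witnesses lie in $Z$, and they form $R$. For $y\in Z$, the set $\{i:y_i\ne z_i\}$ contains such an $S$, and $y^S$ agrees with $z$ wherever $y$ does. ∎

**Lemma 2.** *Let $Q$ be a box on which $|p|\le M$, and let $x\in Q$ satisfy $|p(x)|\ge M/2$. There is a distribution $\pi_x$ on the attributes such that every $y\in Q$ with $F(y)\ne F(x)$ satisfies $\Pr_{i\sim\pi_x}[y_i\ne x_i]\ge16\eta$.*

*Proof.* Suppose not. By the minimax theorem, some rational distribution on these instances $y$ changes each attribute of $x$ with probability less than $16\eta$. So there are a list $y^1,\dots,y^K$ of them and an integer $\Delta\ge1$ such that $K>16d^2\Delta$ and each set $J_i=\{j:y^j_i\ne x_i\}$ has at most $\Delta$ elements. Repeating the list $\Delta$ times, we may assume that $\Delta$ is a square.

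Let $h=2\sqrt\Delta$ and $\gamma=1-\cos(\pi/h)$, so that $\gamma\le\pi^2/(8\Delta)<2/\Delta$. With $C_h$ the Chebyshev polynomial of degree $h$, put
$$q(s)=\tfrac12\big(1-C_h(1-\gamma s)\big).$$
Then $q(0)=0$, $q(1)=1$, and $0\le q\le1$ on $[0,\Delta]$. The quotient $u(s)=q(s)/s$ is a polynomial of degree $h-1$.

For $\xi\in\{0,1\}^K$, let $s_i=\sum_{j\in J_i}\xi_j$. Draw $Y\in Q$ with independent coordinates: $Y_i$ is $y^j_i$ with probability $\xi_ju(s_i)$ for each $j\in J_i$, and is $x_i$ with the remaining probability $1-q(s_i)$. Put $g(\xi)=\mathbb E\,p(Y)$.

Since $p$ is a sum of functions of at most $d$ attributes, $g$ is a polynomial of degree at most $dh$. Moreover $|g|\le M$ on $\{0,1\}^K$, $g(0)=p(x)$, and $g$ equals $p(y^j)$ at the $j$-th unit vector.

Let $\bar g(\theta)$ be the mean of $g$ when the $\xi_j$ are independent Bernoulli variables of mean $\theta$. This polynomial has degree at most $dh$ and is bounded by $M$ in absolute value on $[0,1]$. Markov's inequality for polynomials gives $|\bar g'(0)|\le2(dh)^2M=8d^2\Delta M$. On the other hand, each $p(y^j)$ has the sign opposite to that of $p(x)$, so
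$$|\bar g'(0)|=\Big|\sum_j\big(p(y^j)-p(x)\big)\Big|\ge KM/2 .$$
Hence $K\le16d^2\Delta$, a contradiction. ∎

**Sampling.** Given an integer $N\ge1$, let $L$ be the least positive integer with $2^L\ge(L+1)^2\ln(2N)/\eta$, and put
$$W=2^L,\qquad\beta=\frac{\eta}{2LW}.$$
Thus $L=O(\lg(d\lg N))$ and $W=O(d^2L^2\lg N)$. Two sets *clash* if they are nonempty and disjoint.

**Lemma 3.** *Let $(Z,\mathcal B)$ be $N$-reducible in $Q$, and let $\lambda=\mathbb E_{x\sim\mu}\lambda_x$ be a finite mixture of distributions on $\mathcal B$. Assume that:*

- *(i) no two sets in the support of the same $\lambda_x$ clash;*
- *(ii) $\Pr_{B\sim\lambda_x}[y\notin B]\ge8\eta$ for all $x$ and all $y\in Z$;*
- *(iii) two independent samples from $\lambda$ clash with probability at most $\beta$.*

*Then independent samples $B_1,\dots,B_W$ from $\lambda$ satisfy*
$$\mathbb E\min_{y\in Z}|\{j:y\notin B_j\}|\ge2\eta W.$$

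*Proof.* For a list $\sigma$ of sets, let $\mathrm{miss}(y,\sigma)$ count the entries that do not contain $y$, and let $\mathrm{opt}(\sigma)=\min_{y\in Z}\mathrm{miss}(y,\sigma)$. Put $\tau=1/(L+1)$.

We use the following estimate. Consider at most $N$ random variables $U_y$, each with mean at least $a$ and each a sum of independent Bernoulli variables. Then $\mathbb Ee^{-\tau U_y}\le e^{-(1-e^{-\tau})a}$, so Jensen's inequality gives
$$\mathbb E\min_yU_y\ \ge\ -\frac1\tau\ln\sum_y\mathbb Ee^{-\tau U_y}\ \ge\ \Big(1-\frac\tau2\Big)a-\frac{\ln N}\tau. \tag{1}$$

A *row* of length $s$ is obtained by drawing $x\sim\mu$ and then $s$ independent sets from $\lambda_x$. For $0\le j\le L$, let $E_j$ be the expected value of $\mathrm{opt}$ on $2^{L-j}$ independent rows of length $2^j$. We must show that $E_0\ge2\eta W$.

*One row.* Fix $x$. By (i) and (H), the nonempty sets in the support of $\lambda_x$ share a point $z\in Q$. Take the set $R$ associated with $z$. For every row drawn from $\lambda_x$, the minimum defining $\mathrm{opt}$ is attained in $R$. By (ii) and (1),
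$$E_L\ge\Big(1-\frac\tau2\Big)8\eta W-\frac{\ln N}\tau .$$

*From $j+1$ to $j$.* Let $\sigma$ consist of $2^{L-j}$ independent rows of length $2^{j+1}$, so that it has $2W$ entries. Dividing its rows into two equal groups shows that $\mathbb E\,\mathrm{opt}(\sigma)\ge2E_{j+1}$. Pair up the entries within each row, and keep one entry of each pair, uniformly and independently. The resulting list $\sigma'$ satisfies $\mathbb E\,\mathrm{opt}(\sigma')=E_j$.

Call an entry *bad* if it clashes with another entry of $\sigma$. Entries of one row never clash, and entries of different rows are independent samples from $\lambda$. So each entry is bad with probability at most $2W\beta$, and $\sigma'$ has at most $2W^2\beta$ bad entries on average.

Now fix $\sigma$. By (H), its nonempty entries that are not bad share a point $z\in Q$. The associated set $R$ does not depend on which entries are kept, and
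$$\mathrm{opt}(\sigma')\ge\min_{y\in R}\mathrm{miss}(y,\sigma')-(\text{number of bad entries of }\sigma').$$
For $y\in R$, the variable $\mathrm{miss}(y,\sigma')$ is a sum of independent Bernoulli variables, one per pair, and its mean is at least $\mathrm{opt}(\sigma)/2$. Applying (1) and averaging over $\sigma$ gives
$$E_j\ge\Big(1-\frac\tau2\Big)E_{j+1}-\frac{\ln N}\tau-2W^2\beta .$$

Since $(1-\tau/2)^{L+1}\ge1/2$, these inequalities yield
$$E_0\ge4\eta W-(L+1)^2\ln N-2LW^2\beta\ge2\eta W.\qquad∎$$

**Phases.** Fix a box $Q^0$, a number $M$ with $|p|\le M$ on $Q^0$, and a class $b$. Put
$$X=\{x\in Q^0:F(x)=b,\ |p(x)|\ge M/2\},\qquad Z=\{y\in Q^0:F(y)\ne b\}.$$
Regard the sets $V_i$ as disjoint. For $x\in X$, take $\pi_x$ from Lemma 2 applied to $Q^0$, and let $w_x$ be the distribution on cells that gives mass $\pi_x(i)$ to $x_i$.

For a box $P$ and a cell $v\in P_i$, let $D_P(v)$ be one plus the number of neighbours of $v$ in $P_i$. For $v\in V_i\setminus P_i$, let $D_P(v)=0$. When $P\subseteq Q^0$ meets $X$, define
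$$H(P)=\max_w\sum_vw(v)\ln\frac{D_P(v)}{w(v)},$$
where $w$ ranges over the mixtures of the $w_x$ with $x\in X\cap P$. Sums of this kind run over the support of the distribution. Let $w_P$ attain the maximum. For a box $Q\subseteq P$, put
$$\mathrm{loss}_P(Q)=\sum_vw_P(v)\Big(1-\frac{D_Q(v)}{D_P(v)}\Big).$$

If $P$ meets both $X$ and $Z$, a *phase from $P$* is a decision tree with unlabelled leaves that splits $P$ into boxes $Q$, each satisfying $Q\cap Z=\emptyset$ or $\mathrm{loss}_P(Q)\ge\eta/2$.

**Lemma 4.** *Starting from $[\Sigma]$, phases can be chained into a tree equivalent to $F$ in which every branch crosses $O(d^2\lg m\lg n)$ phases. This holds whichever phase is used at each step.*

*Proof.* Keep $Q^0$, $M$ and $b$ fixed. By Jensen's inequality, $0\le H(P)\le\ln\sum_vD_P(v)\le\ln(4n)$. We claim that every box $Q\subseteq P$ that meets $X$ satisfies
$$H(Q)\le H(P)-\mathrm{loss}_P(Q). \tag{2}$$

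For $0<\varepsilon<1$, the mixture $w_\varepsilon=(1-\varepsilon)w_P+\varepsilon w_Q$ is admissible for $P$. By the maximality of $w_P$ and Gibbs' inequality,
$$H(P)\ge\sum_vw_\varepsilon(v)\ln\frac{D_P(v)}{w_\varepsilon(v)}\ge(1-\varepsilon)H(P)+\varepsilon\sum_vw_Q(v)\ln\frac{D_P(v)}{w_\varepsilon(v)} .$$
So the last sum is at most $H(P)$. Letting $\varepsilon\to0$ shows that the support of $w_Q$ lies in that of $w_P$, and that $\sum_vw_Q(v)\ln(D_P(v)/w_P(v))\le H(P)$. Therefore
$$H(Q)\le H(P)+\sum_vw_Q(v)\ln\frac{w_P(v)D_Q(v)}{w_Q(v)D_P(v)}\le H(P)+\ln\big(1-\mathrm{loss}_P(Q)\big),$$
again by Jensen's inequality. This proves (2).

Starting from $Q^0$, run phases as long as the current box meets both $X$ and $Z$. By (2), a branch crosses at most $1+2\ln(4n)/\eta$ of them. Do this for $b=1$. Then do it for $b=0$, with the same $M$ and with each resulting box as the new $Q^0$.

On each final box, either $F$ is constant, and the box becomes a leaf, or $|p|<M/2$, and we repeat the procedure there with $M/2$. Initially $M=m+1$, and $|p|\ge1$ everywhere. So $\lceil\log_2(m+1)\rceil$ repetitions suffice. ∎

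**Proposition 2.** *$\mathrm{dt}(F)\le(2N(F))^{O(\kappa)}$.*

*Proof.* Define $L$, $W$ and $\beta$ from $N=N(F)$. Since $N\le2^n$ and $d\le n$, we have $L=O(\lg n)$ and $W=O(d^2\lg^2n\lg N)$. We construct a phase from a given box $P$.

*Probes.* To each cell $v\in P_i$ we attach pairs $(B,\ell)$, called probes.

- If $v$ has at least two neighbours in $P_i$, it has one probe for each such neighbour $u$. Here $\ell$ is the set of $y\in P$ with $y_i$ on the side of the edge $uv$ that contains $u$, and $B=\ell\cup\{y\in P:y_i=v\}$.
- Otherwise $v$ has a single probe, with $B=\ell=\{y\in P:y_i=v\}$.

In all cases $\ell\subseteq B$ are boxes, and $\ell$ is either $P$ or the part of $P$ that satisfies some literal. An instance $y\in P$ with $y_i\ne v$ lies outside $B$ for at least half of the probes of $v$.

For $x\in X\cap P$, let $\lambda_x$ draw $v\sim w_x$ and then a uniform probe of $v$. Let $\lambda$ be the mixture of the $\lambda_x$ that corresponds to $w_P$. It stays fixed during the phase.

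At a box $Q\subseteq P$, a probe is *dead* if $\ell\cap Q=\emptyset$, and *live* otherwise. Its *trace* is $\emptyset$ if it is dead, and $B\cap Q$ if it is live. Traces can only shrink when $Q$ shrinks. We have
$$\mathrm{loss}_P(Q)\ge\tfrac12\,\lambda(\text{dead probes}). \tag{3}$$
To see this, compare the two sides cell by cell.

- If $v\notin Q_i$, then $1-D_Q(v)/D_P(v)=1$.
- If $v\in Q_i$ has at most one neighbour in $P_i$, its probe is live.
- If $v\in Q_i$ has $a\ge2$ neighbours in $P_i$ and $a'$ in $Q_i$, a fraction $(a-a')/a$ of its probes is dead, while $1-D_Q(v)/D_P(v)=(a-a')/(a+1)$.

*The potential.* Suppose that $Q$ meets $Z$. For a list $\sigma$ of probes, let $f_Q(\sigma)$ be the least number of their traces missed by an instance of $Z\cap Q$, and let $Y_Q(\sigma)$ be the set of instances attaining this minimum. Put
$$e_j(Q)=\mathbb E_{\sigma\sim\lambda^j}f_Q(\sigma),\qquad\Phi(Q)=\frac1W\sum_{j=0}^{W-1}e_j(Q).$$
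Then $0\le\Phi\le W$, and $\Phi$ cannot decrease when $Q$ shrinks.

*The phase.* Start with $Q=P$. Stop if $Q\cap Z=\emptyset$ or if the dead probes have mass at least $\eta$. By (3), this is a valid way to end a phase.

Otherwise, we choose below a live probe $(B,\ell)$ whose trace is not $Q$. We then split $Q$ into the *yes-child* $Q\cap\ell$ and the *no-child* $Q\setminus\ell$. Both are nonempty, and a test of one literal separates them.

*Case 1: the traces of two independent probes from $\lambda$ clash with probability greater than $\beta$.* Choose a probe whose trace clashes with the traces of a set of probes of mass greater than $\beta$. All these probes are live at $Q$ and dead at the yes-child. Hence a branch of the phase takes at most $\eta/\beta+1=2LW+1$ yes-children of this kind.

*Case 2: they clash with probability at most $\beta$.* We apply Lemma 3 in $Q$ to $Z\cap Q$ and the traces. Reducibility follows from Lemma 1(a), and (ii) follows from Lemma 2 and the construction of the probes. For (i), take two live probes in the support of $\lambda_x$. Their boxes $B$ and $B'$ both contain $x$ and both meet $Q$, so $B\cap B'\cap Q\ne\emptyset$ by (H). The lemma gives $e_W(Q)\ge2\eta W$.

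Appending a probe to $\sigma$ raises $f_Q(\sigma)$ by one if its trace avoids $Y_Q(\sigma)$, and leaves it unchanged otherwise. For each probe, let $\varphi$ be the probability that its trace avoids $Y_Q(\sigma)$, where $j$ is uniform in $\{0,\dots,W-1\}$ and $\sigma\sim\lambda^j$. Then
$$\mathbb E_\lambda\,\varphi=\frac1W\sum_{j=0}^{W-1}\big(e_{j+1}(Q)-e_j(Q)\big)=\frac{e_W(Q)}W\ge2\eta .$$
Dead probes contribute less than $\eta$ to this mean, so some live probe has $\varphi>\eta$. Choose it. Its trace is not $Q$, because $\varphi>0$.

The yes-child $Q'$ lies inside this trace. If $Q'\cap Z=\emptyset$, the phase ends there. Otherwise $f_{Q'}(\sigma)\ge f_Q(\sigma)+1$ whenever the trace avoids $Y_Q(\sigma)$, so $\Phi(Q')\ge\Phi(Q)+\eta$. Hence a branch of the phase takes at most $W/\eta+1$ yes-children of this kind.

*Counting leaves.* A branch takes $O(W(L+d^2))=O(d^4\lg^3n\lg N)$ yes-children per phase. By Lemma 4, it takes at most
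$$\rho=O(d^6\lg m\,\lg^4n\,\lg N)$$
yes-children in total. Every split is proper, so no condition is tested twice on a branch, and branches have length at most $n$. A leaf is determined by the positions of the yes-children on its branch. So there are at most $(n+1)^\rho=(2N)^{O(\kappa)}$ leaves. ∎

**Proposition 3.** *With an NP oracle, an equivalent tree with $(2N(F))^{O(\kappa)}$ leaves can be computed in time $|F|^{O(1)}(2N(F))^{O(\kappa)}$.*

*Proof.* Call a box *$j$-easy* if $F$ is computed on it by a tree of literal tests with at most $j$ yes-children per branch. A sub-box of a $j$-easy box is $j$-easy. The previous proof shows that $[\Sigma]$ is $\rho$-easy. Following [9], define $\mathrm{Build}(Q,j)$ as follows.

1. If $F$ is constant on $Q$, which two oracle calls decide, return a leaf. Otherwise, fail if $j=0$.
2. Try the literals $\ell$ that split $Q$ properly until $\mathrm{Build}(Q\cap\ell,j-1)$ succeeds. Fail if none does.
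3. For this $\ell$ only, call $\mathrm{Build}(Q\setminus\ell,j)$. Fail if that call fails, and otherwise join the two trees under a test of $\ell$.

By induction on $|Q|$, the procedure succeeds exactly when $Q$ is $j$-easy, and its output then has at most $j$ yes-children per branch. The largest number $c_j$ of calls satisfies $c_0=1$ and $c_j\le n+1+2n^2c_{j-1}$, so $c_j\le(2n)^{2j}$. Run $\mathrm{Build}([\Sigma],j)$ for $j=0,1,\dots$ until it succeeds. This happens for some $j\le\rho$. ∎

**Proposition 4.** *$\mathrm{ad}(F)=O(\kappa\,r_A(F))$.*

*Proof.* Write $r=r_A(F)$, and define $L$, $W$ and $\beta$ from $N=(k+1)^r$. Then $L=O(\lg n)$ and $W=O(d^2r\lg^3n)$. Also $\eta W\ge4r\ln2\ge2r$.

We construct phases that preserve the following property of the current box $P$: each $P_i$ is either $V_i$ or a single cell. In the first case we call attribute $i$ *free*. A free attribute is *heavy* if $w_P(V_i)\ge\beta$, and *light* otherwise.

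The phase from $P$ determines the cell of every heavy attribute. It tests at most $1/\beta=O(d^4r\lg^4n)$ attributes. In each resulting box $Q$, every cell $v$ of a heavy attribute satisfies $D_Q(v)\le1$ and $D_P(v)\ge2$. So this is a phase, provided that the heavy attributes have total $w_P$-mass at least $\eta$.

Suppose that their mass is less than $\eta$. For $v\in P_i$, let $B_v=\emptyset$ if $i$ is heavy, and let $B_v=\{y\in P:y_i=v\}$ otherwise. For $x\in X\cap P$, let $\lambda_x$ be the law of $B_v$ for $v\sim w_x$, and mix these laws as in $w_P$.

Lemma 3 applies in $P$ to $Z\cap P$. Reducibility follows from Lemma 1(b). Condition (i) holds because the nonempty sets drawn from $\lambda_x$ contain $x$, and (ii) follows from Lemma 2. For (iii), two sets can clash only if they come from the same light attribute, which has probability at most $\sum_{i\text{ light}}w_P(V_i)^2\le\beta$. So, on average, the best instance of $Z\cap P$ misses at least $2\eta W$ out of $W$ independent samples.

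Now discard the empty samples, and those that share a light attribute with another sample. On average, fewer than $\eta W+W^2\beta\le\frac32\eta W$ are discarded. The remaining samples have a common point $z\in P$, and at most one of them comes from each free attribute. By Lemma 1(b), some $y\in Z\cap P$ differs from $z$ on at most $r$ attributes, so it misses at most $r\le\eta W/2$ of the remaining samples. The expected minimum is therefore less than $2\eta W$, a contradiction.

By Lemma 4, a branch of the complete tree tests $O(d^2\lg m\lg n)\cdot O(d^4r\lg^4n)=O(\kappa r)$ attributes. ∎

**Proposition 5.** *(a) Some forests of depth $d$ and size $2^{\Theta(d)}$ have $N(F)\le4^d$, $r(F)\le d$, $\mathrm{dt}(F)=2^{\Omega(d^2)}$ and $\mathrm{ad}(F)=\Omega(d^2)$. (b) Some forests of depth $t-1$ and size $O(t^2)$ have $N(F)\le t^6$ and $\mathrm{dt}(F)\ge2^{t-1}$.*

*Proof.* A disjunction of $s$ terms is computed by a forest with one tree per term and $s-1$ trees that always vote 1.

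(a) Let $g_0$ be a variable, and let $g_h=(g\wedge g')\vee(g''\wedge g''')$ for four copies of $g_{h-1}$ on disjoint variables. Put $d=2^h$, so that $n=d^2$. Every decision tree for $g_h$ has $2^{\Omega(n)}$ leaves ([12]; see also [8, Corollary 7.1]). Its depth is therefore $\Omega(d^2)$.

The numbers of prime implicants and prime implicates satisfy $a_h=2a_{h-1}^2$ and $b_h=4b_{h-1}^2$, so they equal $2^{d-1}$ and $4^{d-1}$. Each has $d$ literals. The prime implicants give a forest of depth $d$ and size $2^{\Theta(d)}$. Each class is a union of at most $4^d$ boxes that constrain $d$ attributes each. The argument for Proposition 1, applied to these boxes, gives $N(F)\le4^d$ and $r(F)\le d$.

(b) We use the sink function of [7]. The $n=\binom t2$ variables orient the edges of a complete graph on $t$ vertices, and $F=1$ when some vertex has no outgoing arc. This is a disjunction of $t$ terms with $t-1$ literals each.

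For a negative instance, every subset-minimal explanation consists of the outgoing arcs of one vertex. So there are at most $t$ of them.

Let $c=t_x\setminus t_y$ be subset-minimal for a positive instance $x$. Then $y$ has no sink, but restoring any single arc of $c$ creates one. So in $y$, each arc reversed by $c$ is the only arc leaving its tail. A tournament has at most three vertices of out-degree one, because four vertices span six arcs. Hence $|c|\le3$, and $N(F)\le(n+1)^3\le t^6$.

A negative leaf of an equivalent tree must fix an outgoing arc at every vertex, so it covers at most a fraction $2^{-t}$ of the instances. The negative instances form a fraction at least $1-t2^{1-t}\ge1/2$. So there are at least $2^{t-1}$ leaves. ∎

**Proposition 6.** *Forests with $O(n)$ trees of depth at most two can have $\mathrm{dt}(F)=2^{\Omega(n)}$ while every instance has at most $n$ attribute-based explanations, and likewise for minimum-size explanations.*

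*Proof.* In Example 1, $n=2k$. The attribute-based explanations for a positive instance are the $k$ singletons. A negative instance has exactly one, namely the set of speeds that lie in the band. The instance with all speeds in the band has $2^k$ subset-minimal contrastive explanations, so $\mathrm{dt}(F)\ge2^k$ by Proposition 1.

For the second statement, take Boolean variables $x_0,\dots,x_{2t+1}$ and the $2t+1$ trees computing $x_0\oplus x_j$ for $j\ge1$. Flipping $x_0$ reverses every vote, and hence the class. All minimum-size explanations are therefore singletons, so an instance has at most $n=2t+2$ of them. For the all-zero instance, flipping any $t+1$ of the variables $x_1,\dots,x_{2t+1}$ gives a subset-minimal explanation. By Proposition 1, $\mathrm{dt}(F)\ge\binom{2t+1}{t+1}\ge2^t$. ∎
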